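# The Price of a Threshold: Dynamic Call-In in the Hybrid Hospital under Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Problem definition:** In the hybrid hospital of Zychlinski, Mendelson, and Daw (2024), a patient treated at home has a Brownian health score and is called in when that score rises to a fixed threshold. Those authors keep this class of policies when they extend their model to quadratic length-of-stay costs. We ask how much any other non-anticipating call-in rule can save.

**Methodology/results:** We consider quadratic costs and all rules that respect the model's clinical limit on the score. With unlimited resources, no rule costs less than half as much as the best threshold, for any parameter values. The factor of two is best possible. Under the model's constraint on average workload, no finite factor holds. If thresholds may be randomized and are given $1+\epsilon$ times the capacity, $0<\epsilon\le1$, the worst-case cost ratio is at most $1+1/\epsilon$, and it equals $1/(4\epsilon)+O(1)$ as $\epsilon\to0$. The same bounds hold for any number of patient types.

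**Managerial implications:** When long stays are disproportionately costly, it can pay to transfer a patient who is improving, which a threshold never does. A hospital with spare resources at most doubles its cost by ignoring this option. A hospital operating at capacity has no such protection.

## 1. Introduction

A hospital that treats acute patients at home must decide when to bring them in. The simplest protocol fixes a level of severity and calls in whoever reaches it. Zychlinski, Mendelson, and Daw (2024), henceforth ZMD, build a theory of hybrid hospitals on this protocol. They determine how the best threshold depends on travel time, and they show that scarce resources act like an equal increase in the remote and on-site cost rates.

ZMD optimize over thresholds only, and they leave more general call-in decisions for future work. For the linear costs of their main model, no other rule for an individual patient does better (Proposition 1 below). Their Appendix D, however, charges the *square* of each length of stay (LOS). It again optimizes over thresholds, and it concludes from numerical examples that the policy is robust.

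With quadratic costs, thresholds are no longer optimal. Another day at home becomes more expensive as the stay lengthens, so a good rule depends on both the score and the elapsed time. This raises two questions. First, how much can the best such rule save? Second, does the answer change when resources are limited?

Our contributions are as follows.

- **A sharp bound under unlimited resources.** Every call-in rule costs at least half as much as the best threshold, and the constant cannot be improved (Theorem 2). The bound holds for all recovery rates, volatilities, travel times, and clinical limits.

- **The effect of scarcity.** Under a workload constraint, the ratio between the two costs is unbounded. If randomized thresholds receive a fraction $\epsilon\in(0,1]$ of extra capacity, the worst-case ratio is $(1+\epsilon)^2/(4\epsilon)$ up to an absolute additive constant (Theorem 3).

- **A comparison that does not involve the costs.** Both upper bounds follow from one statement about stopped Brownian motion. For every stopping rule, a mixture of two thresholds controls the five relevant moments simultaneously (Theorem 1). The bounds therefore extend to heterogeneous populations.

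Section 2 reviews related work, and Section 3 presents the model. Section 4 contains preliminary analyses, including a correction to the second-moment formula in ZMD. The main results appear in Section 5 and are extended to multiple patient types in Section 6. Section 7 concludes. Proofs are collected in the appendix.

## 2. Literature Review

Our work connects two streams of research: the timing of transfers in healthcare, and worst-case guarantees for simple policies.

In the first stream, Shi et al. (2021) and Armony and Yom-Tov optimize discharge from a single station. The closest work is ZMD, whose model we adopt. All references to that paper are to its arXiv version of August 2024. With linear costs, the call-in problem is a time-homogeneous stopping problem, which is solved by convexity in the scale function (Dayanik and Karatzas 2003). Convex functions of time lead instead to barriers in time and space, as in Root (1969) and Rost (1976). That literature describes optimal rules. To our knowledge, it does not bound the loss from using a constant threshold, and no such bound was known for the hybrid hospital.

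In the second stream, Samuel-Cahn (1984) shows that one threshold earns half of a prophet's reward from independent observations. Besbes et al. (2022) give universal guarantees for static prices of reusable resources, and Balseiro et al. (2023) quantify the gain from a second price. These results concern rewards and do not apply to our cost problem. Giving the simpler policy extra capacity is known as resource augmentation (Kalyanasundaram and Pruhs 2000). Trade-offs of the form $(1+\epsilon,\,1+1/\epsilon)$ are familiar from Lin and Vitter (1992).

Our proofs borrow two classical devices. One is to count the zeros of exponential polynomials (Karlin and Studden 1966). The other is to bound a stopping problem by maximizing a ratio of two functions (Beibel and Lerche 1997).

## 3. Modeling Dynamic Call-In under Quadratic Costs

### 3.1. Health Scores and Call-In Rules

Patients arrive at rate $\lambda$ with health score $x>0$. During remote care, the score is
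$$X_t=x+\sigma_RB_t-\theta_Rt,$$
where $B$ is a standard Brownian motion and $\theta_R,\sigma_R>0$. A patient whose score reaches zero is discharged.

A patient who is called in travels for a time $T$. During the trip, the score changes by an amount $Z$ with mean $\theta_TT\ge0$, and it stays positive. On site, the score is a Brownian motion with drift $-\theta_H<0$ and volatility $\sigma_H$ until it reaches zero. We assume that the mean and the finite variance of $Z$ do not depend on the remote history, and that the on-site noise is independent of everything else.

The clinical limit $\bar S$ caps the score at home at $\bar b=\bar S-\theta_TT$. We assume $\bar b>x$, since otherwise direct admission is the only option.

Let $\tau_b$ be the first time that $X$ leaves $(0,b)$, and let $\tau_\infty$ be the first time that it reaches zero. We distinguish three classes of policies.

- A *call-in rule* is any stopping time $\tau\le\tau_{\bar b}$, in any filtration for which $B$ is a Brownian motion. It may use the entire history and may randomize. We write $Y=X_\tau$, so the patient is called in exactly when $Y>0$.
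- A *threshold* is a rule $\tau_b$ with $b\in[x,\bar b]$. These are the policies of ZMD, with $b=x+a$. The threshold $b=x$ is direct admission.
- A *randomized threshold* draws $b\in[x,\bar b]$ at admission.

### 3.2. Costs and Workloads

As in Appendix D of ZMD, a remote stay of length $t$ costs $h_Rt^2$, an on-site stay of length $t$ costs $h_Ht^2$, and the trip costs $h_TT$. The expected cost of a call-in at score $y$ is therefore
$$G(y)=h_TT+\frac{h_H}{\theta_H^2}\Big[(y+\theta_TT)^2+\operatorname{Var}Z+\frac{\sigma_H^2}{\theta_H}(y+\theta_TT)\Big].$$
The expression used by ZMD is the case $\operatorname{Var}Z=0$. The long-run average cost and the total workload of a rule are
$$V(\tau)=\lambda\,\mathbb E\big[h_R\tau^2+G(Y)\mathbf 1_{\{Y>0\}}\big],\qquad W(\tau)=\lambda\,\mathbb E\Big[\tau+\frac{Y+\theta_TT}{\theta_H}\mathbf 1_{\{Y>0\}}\Big].\tag{1}$$
The two terms of $W$ are the remote and on-site workloads. A hospital with capacity $C$ must satisfy $W(\tau)\le C$.

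A rule enters (1) only through five moments:
$$u=\mathbb E\tau,\qquad r=\mathbb E\tau^2,\qquad e_0=\mathbb P(Y>0),\qquad e_1=\mathbb EY,\qquad e_2=\mathbb EY^2 .$$
The cost is a nonnegative linear combination of $r,e_0,e_1,e_2$. The workload is a nonnegative linear combination of $u,e_0,e_1$. Our upper bounds use nothing else about (1).

**Units.** Except in Remark 1 and Proposition 3, we measure scores in units of $x$ and time in units of $x/\theta_R$. Then $X_t=1-t+\sqrt v\,B_t$, where $v=\sigma_R^2/(\theta_Rx)$. We set $\rho=2/v$.

## 4. Preliminary Analyses: Moments and Thresholds

### 4.1. Relating the Moments of a Call-In Rule

We use the four functions
$$\phi(y)=e^{\rho y}-1,\qquad g(y)=\frac{\phi(y)}y,\qquad d(y)=y-\frac{1-e^{-\rho y}}\rho,\qquad \chi(y)=y\coth\frac yv .$$
Since $g(y)=\int_0^\rho e^{sy}\,ds$, the function $g$ is increasing and log-convex. The ratio $d(y)/y$ increases from 0 to 1 on $(0,\infty)$.

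**Lemma 1.** *Every call-in rule satisfies $u=1-e_1$ and $\mathbb E\phi(Y)=\phi(1)$. Moreover, for all $s\in(0,1)$,*
$$r+e_2\ \le\ 1+vu\ \le\ \frac rs+\frac{e_2}{1-s}.\tag{2}$$

In particular, the threshold $b$ has call-in probability $p_b=\phi(1)/\phi(b)$ and moments $e_j=p_bb^j$. Both $p_b$ and $p_bb=g(1)/g(b)$ are strictly decreasing in $b$. We write $\bar e_j=p_{\bar b}\bar b^{\,j}$ for the moments of the highest allowable threshold.

**Lemma 2.** *Let $R_c(y)$ be the second moment of $\tau_c$ when the score starts from $y\in[0,c]$. Then*
$$R_c(y)=y^2+vy-\frac{\phi(y)}{g(c)}\big[c+v+2\chi(c)-2\chi(y)\big],\tag{3}$$
*and $R_c'(c)<0$.*

**Remark 1.** Appendix D of ZMD gives this second moment as $2\theta_R^{-2}\big(p_b-\theta_Rx/\sigma_R^2\big)$. That expression is negative for large thresholds, so it cannot be correct. We work with the objective that ZMD define, which is (1), and evaluate it using (3).

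The next lemma restricts the distribution of the call-in score.

**Lemma 3.** *Every call-in rule satisfies:*

*(a) $e_1\le p_bb-(p_b-e_0)\,d(b)$ for all $b\ge1$;*

*(b) $e_0\ge\bar e_0$ and $e_1\ge\bar e_1$;*

*(c) $e_2\ge e_1^2+u\,(\bar e_2-\bar e_1e_1)$.*

Parts (a) and (b) recover the classical optimality of thresholds under linear costs.

**Proposition 1.** *For every call-in rule, some threshold has the same $u$, the same $e_1$, and no larger $e_0$. Hence, under the linear costs of ZMD, thresholds are optimal among all call-in rules at every feasible capacity.*

### 4.2. Bounding the Remote Length of Stay

For $\epsilon\in(0,1]$, define
$$L(\epsilon)=\max\Big\{2,\ \frac{(1+\epsilon)^2}{4\epsilon}\Big\},\qquad U(\epsilon)=\min\Big\{1+\frac1\epsilon,\ \frac{(1+\epsilon)^2}{4\epsilon}+60\Big\}.$$
Note that $L(\epsilon)\le U(\epsilon)$ and $L(1)=U(1)=2$.

A rule that uses the hospital less than a given threshold must keep patients at home longer on average. It could still have a smaller second moment, by cutting off the longest stays. The following proposition limits that effect.

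**Proposition 2.** *Let $\epsilon\in(0,1]$ and $1<b\le\bar b$. Suppose that a call-in rule satisfies $(1+\epsilon)e_j\le p_bb^j$ for $j=0$ or for $j=1$. Then*
$$\mathbb E\tau_b\le u\qquad\text{and}\qquad\mathbb E\tau_b^2\le U(\epsilon)\,r .$$

The proof compares both rules with a higher threshold $c$. This threshold is chosen so that $R_c(y)/y^j$ is largest at $y=b$. A call-in at $b$ then removes as much of the remaining remote cost, per unit of $e_j$, as a call-in at any other score.

## 5. Bounding the Value of Dynamic Call-In

Proposition 2 gives no control over $e_2$. This is the main difficulty, because a general rule can transfer patients at scores far below the initial one, whereas a threshold cannot. The next theorem overcomes it by mixing two thresholds. Hats denote the moments of the mixture.

**Theorem 1.** *For every call-in rule and every $\epsilon\in(0,1]$, there is a randomized threshold, taking at most two values, such that*
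$$\hat u\le(1+\epsilon)u,\qquad\hat e_0\le(1+\epsilon)e_0,\qquad\hat e_1\le(1+\epsilon)e_1,$$
$$\hat e_2\le L(\epsilon)\,e_2,\qquad\hat r\le U(\epsilon)\,r .$$

### 5.1. The Price of a Threshold with Unlimited Resources

When capacity is not a concern, we take $\epsilon=1$ and keep the cheaper of the two thresholds.

**Theorem 2.** *For all parameter values and every call-in rule $\tau$, the quadratic cost (1) satisfies*
$$V(\tau)\ \ge\ \frac12\min_{x\le b\le\bar b}V(\tau_b).$$
*The constant $1/2$ cannot be replaced by a larger one.*

The bound is approached when recovery is nearly deterministic, travel is short, and the two modes of care are equally good. A threshold then places essentially the whole episode in one location, at cost 1. A transfer halfway through costs $(1/2)^2+(1/2)^2$. Theorem 2 says that no combination of noise, travel, and clinical limits produces a larger gain.

The two policies can nevertheless disagree about who should receive remote care at all.

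**Proposition 3.** *In the original units, suppose that $\bar b>x$ and*
$$2(x+\theta_TT)+\sigma_H^2/\theta_H>\sigma_R^2/\theta_R .$$
*Then direct admission is not an optimal call-in rule for any $h_R$. Yet it is the optimal threshold for all sufficiently large $h_R$.*

The reason is that the first moments at home are almost free under a quadratic cost. The displayed condition holds for every $x$ and $T$ in the quadratic examples of ZMD, where $\sigma_H^2/\theta_H\ge80$ and $\sigma_R^2/\theta_R<17$.

### 5.2. The Price of a Threshold with Limited Resources

Let $V^*(C)$ be the infimum of $V(\tau)$ over call-in rules with $W(\tau)\le C$. Let $V^{\rm thr}(C)$ be the corresponding infimum over randomized thresholds. For $\epsilon\ge0$, define
$$\mathcal P(\epsilon)=\sup\frac{V^{\rm thr}\big((1+\epsilon)C\big)}{V^*(C)},$$
where the supremum is over all parameter values and all capacities $C$ at which some rule is feasible.

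**Theorem 3.** *Under the quadratic cost (1):*

1. *$\mathcal P(0)=\infty$.*
2. *$L(\epsilon)\le\mathcal P(\epsilon)\le U(\epsilon)$ for $0<\epsilon\le1$. In particular, $\mathcal P(\epsilon)=1/(4\epsilon)+O(1)$ as $\epsilon\to0$.*
3. *$\mathcal P(\epsilon)=2$ for $\epsilon\ge1$.*

*The lower bounds $\infty$ for $\epsilon=0$, and $(1+\epsilon)^2/(4\epsilon)$ for $0<\epsilon<1$, hold for each fixed $v>0$. They use instances in which $\theta_H>\theta_R$ and direct admission is feasible.*

To see why scarcity matters, suppose that on-site care is fast but expensive. Suppose also that capacity forces a fraction $\ell$ of all recovery to take place on site. A threshold meets this requirement by sending about a fraction $\ell$ of the patients for a full stay, at cost $\ell$. A general rule can send every patient for the last fraction $\ell$ of the stay, at cost $\ell^2$. The ratio $1/\ell$ is unbounded.

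Under linear costs, ZMD find that limited resources leave the structure of the solution unchanged. Under quadratic costs, limited resources determine whether thresholds have any guarantee.

## 6. Extending the Bounds to Multiple Patient Types

Suppose that there are $K$ patient types, each with its own parameters and call-in rule. Costs add across types, and the sum of the workloads must not exceed $C$.

**Corollary 1.** *The bounds of Theorems 2 and 3 hold unchanged when instances may contain any finite number of patient types and thresholds may depend on the type.*

Theorem 1 applies to each type separately. The upper bounds therefore move no resources between types or between the two medical teams. Each type's remote and on-site workloads grow by a factor of at most $1+\epsilon$.

## 7. Discussion and Conclusion

We have determined how far the threshold policies of ZMD can be improved by other call-in rules. Under linear costs, they cannot be improved. Under quadratic costs and unlimited resources, the largest possible saving is one half. Under quadratic costs and limited resources, the saving can approach the entire cost.

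Several limitations remain. For $0<\epsilon<1$, we identify $\mathcal P(\epsilon)$ only up to an additive constant, and we do not know whether it equals $L(\epsilon)$. The capacitated upper bound randomizes between two thresholds. Capacity constrains the average workload, as in ZMD, and not the number of patients present at each moment. Finally, the examples attaining our bounds have short travel times, so the loss for distant patients may be smaller.

Other convex costs are a natural next step. If a stay of length $t$ costs $t^k$, the noiseless halfway example has ratio $2^{k-1}$. Proposition 1 and Theorem 2 show that this is the worst uncapacitated ratio for $k=1$ and $k=2$. We leave the other powers open.

## References

Armony M, Yom-Tov GB. Hospital versus home care: Trading off pre- and post-discharge infection and mortality risks. Working paper.

Balseiro SR, Ma W, Zhang W (2023) Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822.

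Beibel M, Lerche HR (1997) A new look at optimal stopping problems related to mathematical finance. *Statistica Sinica* 7:93–108.

Besbes O, Elmachtoub AN, Sun Y (2022) Static pricing: Universal guarantees for reusable resources. *Operations Research* 70:1143–1152.

Dayanik S, Karatzas I (2003) On the optimal stopping problem for one-dimensional diffusions. *Stochastic Processes and their Applications* 107:173–212.

Kalyanasundaram B, Pruhs K (2000) Speed is as powerful as clairvoyance. *Journal of the ACM* 47:617–643.

Karlin S, Studden WJ (1966) *Tchebycheff Systems: With Applications in Analysis and Statistics* (Interscience).

Lin JH, Vitter JS (1992) $\epsilon$-approximations with minimum packing constraint violation. *Proceedings of the 24th ACM Symposium on Theory of Computing*, 771–782.

Root DH (1969) The existence of certain stopping times on Brownian motion. *Annals of Mathematical Statistics* 40:715–718.

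Rost H (1976) Skorokhod stopping times of minimal variance. *Séminaire de Probabilités X*, 194–208.

Samuel-Cahn E (1984) Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability* 12:1213–1216.

Shi P, Helm JE, Deglise-Hawkinson J, Pan J (2021) Timing it right: Balancing inpatient congestion vs. readmission risk at discharge. *Operations Research* 69:1842–1865.

Zychlinski N, Mendelson G, Daw A (2024) The hybrid hospital: Balancing on-site and remote hospitalization. arXiv:2408.12431. A later version is titled "Optimal call-in policies under travel-induced risk: Application to hybrid hospitalization."

## Appendix A. Proofs

Throughout, $\kappa=1+\epsilon$, and real zeros are counted with multiplicity.

**Proof of Lemma 1.** The processes $X_t+t$, $\phi(X_t)$, and $(X_t+t)^2-vt$ are martingales. Up to time $\tau_{\bar b}$ the score is bounded, and $\tau_{\bar b}$ has moments of all orders. Optional stopping therefore gives
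$$u+e_1=1,\qquad\mathbb E\phi(Y)=\phi(1),\qquad\mathbb E(\tau+Y)^2=1+vu .$$
Now (2) follows from $\tau^2+Y^2\le(\tau+Y)^2\le\tau^2/s+Y^2/(1-s)$. ∎

**Proof of Lemma 2.** Let $\mathcal Af=\frac v2f''-f'$, and let $m(y)=y-\phi(y)/g(c)$. Then $m>0$ on $(0,c)$, $m(0)=m(c)=0$, and $\mathcal Am=-1$.

Let $f$ be the right side of (3), so that $f(0)=f(c)=0$. We have $\phi(y)\chi(y)=y(e^{\rho y}+1)$, and hence $\mathcal A(\phi\chi)=\phi$. Also $\mathcal A\phi=0$ and $\mathcal A(y^2+vy)=-2y$. It follows that $\mathcal Af=-2m$. By Itô's formula, $t^2+2t\,m(X_t)+f(X_t)$ is a martingale up to $\tau_c$, which gives $f=R_c$.

Finally, $(e^{-\rho y}R_c')'=-2\rho e^{-\rho y}m<0$ on $(0,c)$. Since $R_c'$ vanishes somewhere in $(0,c)$, we obtain $R_c'(c)<0$. ∎

**Proof of Lemma 3.** (a) By convexity, $\phi(Y)\ge\phi(b)+\phi'(b)(Y-b)$. Taking expectations on the event $\{Y>0\}$ gives
$$p_b\phi(b)=\phi(1)\ge e_0\phi(b)+\phi'(b)(e_1-be_0).$$
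The claim follows because $\phi(b)/\phi'(b)=b-d(b)$.

(b) Take expectations in $\phi(Y)\le\phi(\bar b)\mathbf 1_{\{Y>0\}}$ and in $\phi(Y)\le g(\bar b)Y$.

(c) Write $\phi(y)=\phi(e_1)+\phi'(e_1)(y-e_1)+q(y)(y-e_1)^2$, where
$$q(y)=\int_0^1(1-s)\,\phi''\big(e_1+s(y-e_1)\big)\,ds$$
is increasing. Since $Y\le\bar b$ and $e_1\le1<\bar b$,
$$\phi(1)-\phi(e_1)\le q(\bar b)\operatorname{Var}Y\le\frac{\phi(\bar b)-\phi(e_1)}{(\bar b-e_1)^2}\operatorname{Var}Y .$$
By the log-convexity of $g$,
$$\frac{\phi(1)-\phi(e_1)}{\phi(\bar b)-\phi(e_1)}=\frac{u\,g(1-e_1)}{(\bar b-e_1)\,g(\bar b-e_1)}\ge\frac{u}{\bar b-e_1}\cdot\frac{g(1)}{g(\bar b)}=\frac{u\,\bar e_1}{\bar b-e_1}.$$
Hence $\operatorname{Var}Y\ge u\,\bar e_1(\bar b-e_1)=u(\bar e_2-\bar e_1e_1)$. ∎

**Proof of Proposition 1.** We have $\bar e_1\le e_1\le1$, so some $b\in[1,\bar b]$ satisfies $p_bb=e_1$. This threshold has mean remote LOS $1-e_1=u$, and Lemma 3(a) gives $p_b\le e_0$. Linear costs and workloads are nonnegative combinations of $u$, $e_0$, and $e_1$. ∎

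**Proof of Proposition 2.** Write $w=\mathbb E\tau_b=1-p_bb$.

*Step 1: The first moment.* Let $t=(\epsilon/\kappa)\,d(1)$. If $j=1$, then $e_1\le p_bb/\kappa\le(1-t)p_bb$. If $j=0$, then $p_b-e_0\ge\epsilon p_b/\kappa$, and the same bound on $e_1$ follows from Lemma 3(a) and $d(b)\ge b\,d(1)$. In both cases $u\ge t+(1-t)w$. Since $1-t\ge1/\kappa$, we obtain
$$u\ge w\qquad\text{and}\qquad r\ge u^2\ge4t(1-t)w\ge\frac{4\epsilon}{\kappa^2}\,d(1)\,w.\tag{4}$$

*Step 2: The bound $1+1/\epsilon$.* The function $c\mapsto bR_c'(b)-jR_c(b)$ is continuous on $[b,\infty)$. It is negative at $c=b$, by Lemma 2. As $c\to\infty$, it tends to $b(2b+v)-j(b^2+vb)>0$. Fix a root $c>b$. It may exceed $\bar b$, because $\tau_c$ is used only for comparison.

Put $\Lambda=R_c(b)/b^j>0$, and define $F(y)=\Lambda y^j-R_c(y)$ on the whole real line by (3). Then $F(b)=F'(b)=0$. The function $F$ is a combination of $1,y,y^2,e^{\rho y},ye^{\rho y}$, in which $y^2$ and $ye^{\rho y}$ have negative coefficients. Its third derivative has at most one zero, so $F$ has at most four. Moreover, $F(y)\to-\infty$ as $y\to\pm\infty$.

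Since $F(0)\ge0$ and $F(c)>0$, there is a zero in $(-\infty,0]$ and another in $(c,\infty)$. Thus the zero at $b$ is exactly double, and there are no others. It follows that
$$R_c(y)\le\Lambda y^j\qquad\text{for }0<y\le c.$$

Let $\zeta=(\tau_c-\tau)^+$. On $\{\tau<\tau_c\}$ we have $0<Y<c$, so the strong Markov property gives $\mathbb E\zeta^2\le\Lambda e_j$. Since $\tau_c^2\le(1+1/\epsilon)\tau^2+\kappa\zeta^2$,
$$\mathbb E\tau_c^2\le(1+1/\epsilon)\,r+\kappa\Lambda e_j\le(1+1/\epsilon)\,r+\Lambda p_bb^j .$$
On the other hand,
$$\mathbb E\tau_c^2\ge\mathbb E\tau_b^2+\mathbb E(\tau_c-\tau_b)^2=\mathbb E\tau_b^2+\Lambda p_bb^j .$$
Hence $\mathbb E\tau_b^2\le(1+1/\epsilon)\,r$.

*Step 3: A bound valid for all thresholds.* We claim that for every $b\ge1$, with $w=1-p_bb$,
$$\mathbb E\tau_b^2\le d(1)\,w+6w^2+8vw^3.\tag{5}$$
For $w\ge1/2$ this follows from $\mathbb E\tau_b^2\le\mathbb E\tau_\infty^2=1+v$. For $w\le1/2$, we regard $b$ as an increasing function of $w$ and differentiate.

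Put $z=b/v$ and
$$\psi=(\log g)'(b)=\frac{1+\coth z-1/z}{v}=\frac{d(b)}{b\,(b-d(b))}.$$
By (3), $\mathbb E\tau_b^2=1+v-(1-w)[b+v+2\chi(b)-2\chi(1)]$. Since $dw/db=(1-w)\psi$,
$$\frac{d}{dw}\mathbb E\tau_b^2=b+v-\frac{1+2\chi'(b)}{\psi}+2\big(\chi(b)-\chi(1)\big),\qquad\chi'(b)=\coth z-\frac z{\sinh^2z}.$$
The inequality $b+v-(1+2\chi'(b))/\psi\le d(b)$ is equivalent to
$$\frac{d(b)}b\le\coth z+\frac1z-\frac{2z}{\sinh^2z}.\tag{6}$$
The left side of (6) equals $1-e^{-z}(\sinh z)/z\le1-e^{-z}\le\tanh z$. The right side equals
$$\tanh z+\frac z{\sinh^2z}\Big(\frac{\tanh z}z+\frac{\sinh^2z}{z^2}-2\Big).$$
The term in parentheses is nonnegative, by the AM–GM inequality and Lazarević's inequality $\sinh^3z\ge z^3\cosh z$. (The latter holds because $\sinh z\,\cosh^{-1/3}z$ has derivative $\frac23\cosh^{2/3}z+\frac13\cosh^{-4/3}z\ge1$.) This proves (6).

Next, $d'(b)=1-e^{-\rho b}\le\rho b$, and $\chi'(b)=\sinh^{-2}z\int_0^z2\sinh^2s\,ds\le2z=\rho b$. Also, $\psi\ge1/v$ and $1-w=g(1)/g(b)$ give $b-1\le-v\log(1-w)\le2vw$ for $w\le1/2$. Therefore
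$$\frac d{dw}\mathbb E\tau_b^2\le d(1)+3\rho b(b-1)\le d(1)+12w+24vw^2 .$$
Integrating from $w=0$ proves (5).

*Step 4: The bound $\kappa^2/(4\epsilon)+60$.* If $\tau>s$, then $\sqrt v\,B$ has stayed above $-1$ up to time $s$. By the reflection principle, $\mathbb P(\tau>s)\le(vs)^{-1/2}$. Since $(\tau-s)^+\le\tau^2/(4s)$, we have
$$u\le2\sqrt{s/v}+\frac r{4s}\qquad\text{for all }s>0.$$
Taking $s=vu^2/9$ gives $vu^3\le27r/4$. Combining this with (4) and (5),
$$\mathbb E\tau_b^2\le\frac{\kappa^2}{4\epsilon}\,r+6r+54r .\qquad∎$$

**Proof of Theorem 1.** Write $L=L(\epsilon)$, so that $\kappa\le2\le L\le U(\epsilon)$. Since $\kappa^2\le4L(\kappa-1)$,
$$Ls^2+\kappa(1-s)\ge1\qquad\text{for all real }s.\tag{7}$$
Let $b_*$ be the smallest $b\in[1,\bar b]$ such that
$$p_b\le\kappa e_0\qquad\text{and}\qquad p_bb\le\kappa e_1.\tag{8}$$
By Lemma 3(b), both inequalities are strict at $\bar b$. Hence $b_*$ exists and $b_*<\bar b$.

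*Case 1: $p_{b_*}b_*^2\le2e_2$.* We use the threshold $b_*$. The bounds on $\hat e_0,\hat e_1,\hat e_2$ hold by construction. If $b_*=1$, then $\hat u=\hat r=0$. Otherwise one inequality in (8) is an equality at $b_*$, and Proposition 2 bounds $\hat u$ and $\hat r$.

*Case 2: $p_{b_*}b_*^2>2e_2$.* Here $u>0$, because direct admission falls under Case 1. Let $N=\min\{1,\kappa e_1\}$. We claim that $p_{b_*}b_*=N$. This is clear if $b_*=1$. If $b_*>1$ and the first inequality in (8) were an equality, the Cauchy–Schwarz inequality would give
$$p_{b_*}b_*^2=\frac{(p_{b_*}b_*)^2}{p_{b_*}}\le\frac{\kappa e_1^2}{e_0}\le\kappa e_2\le2e_2 .$$
So the second inequality is an equality, and the claim follows.

We will construct a mixture of some $b<\bar b$ and $\bar b$ that satisfies
$$\hat e_1\le\kappa e_1,\qquad\hat u\le\kappa u,\qquad2e_2\le\hat e_2\le Le_2,\qquad\hat r\le2r.\tag{9}$$
We then show that (9) implies the bound on $\hat e_0$.

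For $b\in[1,b_*]$, let $\pi_b$ be the mixture of $b$ and $\bar b$ with $\hat e_1=N$. It exists because $\bar e_1<N\le p_bb$. Its moment $\hat e_2$ is continuous in $b$ and exceeds $2e_2$ at $b=b_*$. One of the following two cases must therefore occur.

*Case 2a: Some $\pi_b$ has $2e_2\le\hat e_2\le Le_2$.* For this mixture, $\hat u=1-N\le u$. Apply the left inequality of (2) to the mixture, and the right inequality with $s=1/2$ to the given rule. This yields
$$\hat r\le1+v\hat u-\hat e_2\le1+vu-2e_2\le2r,$$
so (9) holds.

*Case 2b: The mixture $\pi_1$ has $\hat e_2>Le_2$.* Consider the mixture that uses $\bar b$ with probability $\omega$ and direct admission otherwise. Its moments are
$$\hat u=\omega(1-\bar e_1),\qquad\hat e_2=1-\omega(1-\bar e_2).\tag{10}$$
The mixture $\pi_1$ corresponds to $\omega_0=(1-N)/(1-\bar e_1)$. By (7) with $s=u$, we have $1-N\le Lu^2$. By Lemma 3(b), we have $1-\bar e_1\ge u$. Hence $\omega_0\le Lu$.

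We first show that $\bar e_2<1$. Lemma 3(c) and $\bar e_1\le1$ give $e_2\ge e_1^2+u^2+u(\bar e_2-1)$, and $e_1^2+u^2\ge1/2$. If $\bar e_2\ge1$, it would follow that $Le_2\ge1+\omega_0(\bar e_2-1)$. By (10), this contradicts the assumption of Case 2b. Thus $\bar e_2<1$. Consequently $Le_2<1$, so $e_2<1/2$.

Let $\delta=(\bar e_2-\bar e_1)/(1-\bar e_1)\in(0,1)$. Then
$$\bar e_2-\bar e_1e_1=(1-\bar e_1)\delta+\bar e_1u\ge\min\{\delta,u\}.$$
If $\delta\ge u$, Lemma 3(c) would give $e_2\ge e_1^2+u^2\ge1/2$. Therefore $\delta<u$, and
$$e_2\ge(1-u)^2+u\delta.\tag{11}$$
We also have $\bar e_2-\bar e_1e_1\ge\bar e_2u$, so that $e_2\ge e_1^2+\bar e_2u^2\ge\bar e_2/2$.

It follows that $\hat e_2$ in (10) exceeds $Le_2$ at $\omega_0$ and is at most $Le_2$ at $\omega=1$. Choose $\omega\in(\omega_0,1]$ with $\hat e_2=Le_2$. Then $\hat e_1\le N\le\kappa e_1$. By (10), (11), and (7) with $s=1-u$,
$$(1-\delta)\hat u=1-Le_2\le1-L(1-u)^2-Lu\delta\le\kappa u(1-\delta).$$
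Hence $\hat u\le\kappa u$.

It remains to bound $\hat r$. Let $D=1-2e_2\in(0,1)$. The left inequality of (2) gives
$$\hat r\le1-\hat e_2+v\hat u\le D+\frac{vD}{1-\delta}.$$
The right inequality of (2), with $s=1/2$ and with $s=D$, gives
$$2r\ge D+vu\max\{1,2D\}.$$
Thus $\hat r\le2r$ provided that $u(1-\delta)\ge\min\{D,1/2\}$.

To check this, suppose that $u(1-\delta)<1/2$, that is, $2u-1<2u\delta$. Then $(2u-1)(1-u)\le u\delta$. Indeed, the left side is nonpositive if $u\le1/2$, and $1-u<1/2$ otherwise. By (11),
$$D\le1-2(1-u)^2-2u\delta=u+(2u-1)(1-u)-2u\delta\le u(1-\delta).$$
This establishes (9) in Case 2b.

*The bound on $\hat e_0$.* Consider a mixture of $b<\bar b$ and $\bar b$ that satisfies (9). By Rolle's theorem, a nonzero combination of $1,y,y^2,e^{\rho y}$ has at most three zeros. Hence there is a unique such combination $f$ with $f(0)=1$ and $f(b)=f'(b)=f(\bar b)=0$. Write it as
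$$f(y)=1-c_1y+c_2y^2-c_3\big(\phi(y)-\rho y\big).$$
It has no further zeros, so $f\ge0$ on $(-\infty,\bar b]$ and $f<0$ on $(\bar b,\infty)$.

A nonzero quadratic cannot have three zeros, so $c_3\ne0$. The signs of $f$ at $+\infty$ and $-\infty$ then give $c_3>0$ and $c_2\ge0$. The derivative $f'$ has at most two zeros, namely $b$ and a point of $(b,\bar b)$. It is therefore negative on $(-\infty,b)$, and $c_1=-f'(0)>0$.

The expectation of $f(Y)\mathbf 1_{\{Y>0\}}$ is nonnegative under the given rule and zero under the mixture. With $A=\phi(1)-\rho>0$, Lemma 1 turns these statements into
$$e_0\ge c_1e_1-c_2e_2+c_3(A+\rho u),\qquad\hat e_0=c_1\hat e_1-c_2\hat e_2+c_3(A+\rho\hat u).$$
Consequently,
$$\kappa e_0-\hat e_0\ge c_1(\kappa e_1-\hat e_1)+c_2(\hat e_2-\kappa e_2)+c_3\big(\epsilon A+\rho(\kappa u-\hat u)\big).$$
Each term on the right is nonnegative, by (9) and $\kappa\le2$. ∎

**A family of examples.** The next two proofs use the following instances. Fix $v>0$, $M\ge1$, and $\ell\in(0,1)$. Set
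$$x=\theta_R=\theta_T=h_T=\lambda=1,\qquad\sigma_R^2=v,\qquad\theta_H=M,\qquad h_H=M^2,\qquad T=\sigma_H^2=1/\bar S,$$
and let $Z=T$ be deterministic. We let $T\to0$. Since $G(y)=T+(y+T)^2+T(y+T)/M$ and $e_0,e_1\le1$, every rule satisfies
$$h_Rr+e_2\le V\le h_Rr+e_2+O(T),\qquad W=1-(1-1/M)e_1+Te_0/M.\tag{12}$$
A randomized threshold calls in only at scores of at least 1, so
$$\hat e_2\ge\hat e_1\ge\hat e_0.\tag{13}$$

Let $\tau^\ell$ be the rule that calls the patient in when the score first leaves $(\ell,\bar b)$. The probability of leaving at $\bar b$ is at most $p_{\bar b}$, which is exponentially small in $\bar b$. Hence $e_1\to\ell$ and $e_2\to\ell^2$ for this rule. Also $r\le(1-\ell)^2+v(1-\ell)$, which is the second moment of the passage time from 1 to $\ell$.

**Proof of Theorem 2.** Theorem 1 with $\epsilon=1$ gives a mixture of two thresholds whose cost is at most $2V(\tau)$. One of the two costs no more than the mixture.

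For sharpness, take $h_R=M=1$ and $\ell=1/2$ in the family above. Then $\limsup_{T\to0}V(\tau^\ell)\le(1+v)/2$. Under a threshold, a patient who is never called in stays at home for the time $\tau_\infty$, which has mean 1 and variance $v$. By the Cauchy–Schwarz inequality,
$$\hat r\ge1-\hat e_0-\mathbb E|\tau_\infty^2-1|\ge1-\hat e_0-\sqrt{v(4+v)}.$$
By (12) and (13), every threshold, randomized or not, costs at least $1-\sqrt{v(4+v)}$. Letting $v\to0$ completes the proof. ∎

**Proof of Proposition 3.** Consider the rule $t\wedge\tau_{\bar b}$ for a small constant $t$. Since $G(0)\ge0$, Dynkin's formula gives
$$V(t\wedge\tau_{\bar b})/\lambda\le h_Rt^2+\mathbb EG(X_{t\wedge\tau_{\bar b}})=G(x)+t\Big(\frac{\sigma_R^2}2G''(x)-\theta_RG'(x)\Big)+o(t).$$
The assumed inequality says exactly that the coefficient of $t$ is negative. Direct admission costs $\lambda G(x)$, so it is not optimal.

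Since $G$ is increasing, a threshold $b>x$ satisfies
$$V(\tau_b)-V(\tau_x)\ge\lambda\big[h_R\,\mathbb E\tau_b^2-(1-p_b)G(x)\big].$$
The ratio $\mathbb E\tau_b^2/(1-p_b)$ is continuous and positive on $(x,\bar b]$. It also has a positive limit as $b\downarrow x$. Indeed, in normalized units, differentiating $R_c(c)=0$ shows that $\partial_cR_c(1)$ equals $-R_1'(1)>0$ at $c=1$, and $1-p_b$ has a finite positive derivative there. The ratio is therefore bounded away from zero, and the right side is positive for all $b\in(x,\bar b]$ once $h_R$ is large. ∎

**Proof of Theorem 3.** Let $0<\epsilon\le1$. By Theorem 1, for every rule $\tau$ some randomized threshold has workload at most $\kappa W(\tau)$ and cost at most $U(\epsilon)V(\tau)$. Hence $\mathcal P(\epsilon)\le U(\epsilon)$. The example in the proof of Theorem 2, with $C$ large, shows that $\mathcal P\ge2$ everywhere. Since $\mathcal P$ is nonincreasing and $U(1)=2$, part 3 follows.

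For the remaining lower bounds, fix $v>0$. Use the family above with $M>1$, $h_R=T$, and $C=W(\tau^\ell)$. As $T\to0$,
$$V(\tau^\ell)\to\ell^2,\qquad C\to1-(1-1/M)\ell .$$
Direct admission has workload $(1+T)/M$, so it is feasible for small $T$. By (12) and (13), a randomized threshold with workload at most $\kappa C$ has cost at least
$$\hat e_1\ge\frac{1-\kappa C}{1-1/M}.$$
Letting $T\to0$, we obtain, for every $\epsilon\ge0$,
$$\mathcal P(\epsilon)\ge\frac1{\ell^2}\Big(\kappa\ell-\frac{\epsilon}{1-1/M}\Big).$$
For $\epsilon=0$, the right side is $1/\ell$, and $\ell\to0$ proves part 1. For $0<\epsilon<1$, take $\ell=2\epsilon/\kappa$ and let $M\to\infty$. The right side tends to $\kappa^2/(4\epsilon)$, which completes part 2. ∎

**Proof of Corollary 1.** For the upper bounds on the cost of thresholds, apply Theorem 1 or Theorem 2 to each type, and sum the costs and workloads. The examples that establish sharpness have a single type, so they remain available. ∎
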